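# A Bernstein Inequality around the Free Spectrum, with Applications to Covariances and Multitask Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a deterministic Hermitian matrix plus a sum of independent centered Hermitian matrices of trace norm at most $R$. With high probability its spectrum lies within $O(v\sqrt{\ln d}+R\ln d)$ of the spectrum predicted by free probability, and each spectral gap separates exactly the predicted number of eigenvalues. Here $d$ is the dimension and $v^2$ is the largest eigenvalue of the covariance of the entries. Both error terms are optimal, and neither involves the matrix variance. For the largest eigenvalue of a Rademacher series the second term is not needed. We give applications to trace norm regularization, empirical covariances and sparse design matrices.

**Keywords:** Concentration inequalities, free probability, multitask learning, Rademacher complexity, random matrices.

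## 1. Introduction

The Rademacher complexity of a norm ball is the expected dual norm of a sum of independent vectors. Maurer, Pontil and Romera-Paredes (2014) treat dual norms which are maxima of $M$ simpler functionals. Their bounds have the form
$$\text{strong parameter}+\text{weak parameter}\times\sqrt{\ln M}.$$
The weak parameter is governed by the largest eigenvalue of a covariance and is small in high dimensions, so the logarithm costs little.

In multitask learning with the trace norm, the dual norm is the spectral norm, which is not such a maximum. One can approximate by a finite class, as these authors do for subspace learning, but then a logarithm of the dimension survives even with infinitely many tasks. One can also use a matrix Bernstein inequality (Tropp, 2012; Maurer and Pontil, 2013), but then the logarithm multiplies a strong parameter. This paper shows how to move the logarithm onto weak parameters, at every edge of the spectrum at once.

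Let $A$ be a Hermitian $d\times d$ matrix, let $Y_1,\dots,Y_n$ be independent centered Hermitian random matrices, and put
$$X=A+\sum_{k=1}^nY_k .$$
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The strong parameter $\sigma$ and the weak parameter $v$ are given by
$$\sigma^2=\Big\|\sum_k\mathbb EY_k^2\Big\|,\qquad v^2=\sup_{\|M\|_2\le1}\sum_k\mathbb E\,|\operatorname{tr}Y_kM|^2 .$$
For a symmetric matrix of independent signs, $\sigma=\sqrt d$ and $v\le\sqrt2$.

Choose Hermitian matrices $A_j$ such that
$$\Phi(M):=\sum_k\mathbb E\,Y_kMY_k=\sum_jA_jMA_j\quad\text{for all }M,$$
and let $(\mathsf s_j)$ be a free semicircular family with faithful trace $\tau$. The *free model* of $X$ is the deterministic operator
$$X_{\rm free}=A\otimes1+\sum_jA_j\otimes\mathsf s_j .$$
Let $N$ be its spectral distribution under $\operatorname{tr}\otimes\tau$. This measure has total mass $d$ and support $\operatorname{sp}(X_{\rm free})$. If $A=0$ the support lies in $[-2\sigma,2\sigma]$.

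**Theorem 1.** *Suppose that $\|Y_k\|_1\le R$ for all $k$, and let $p\ge\max\{1,\ln d\}$. With probability at least $1-e^{-p}$ the following holds. For every real $\lambda$ with*
$$\operatorname{dist}\big(\lambda,\operatorname{sp}(X_{\rm free})\big)>c\,\big(v\sqrt p+Rp\big),\tag{1}$$
*$\lambda$ is not an eigenvalue of $X$, and exactly $N((\lambda,\infty))$ eigenvalues of $X$ exceed $\lambda$. Here $c$ is a universal constant, and $c=2006$ suffices.*

In particular, with the same probability,
$$\Big\|\sum_kY_k\Big\|\le2\sigma+c\,(v\sqrt p+Rp).\tag{2}$$

The best general bound we know is due to Brailovskaya and van Handel (2024), who build on the Gaussian theory of Bandeira, Boedihardjo and van Handel (2023). For $p$ of order $\ln d$ and $\|Y_k\|\le R$, it places the spectrum of $X$ within a distance of order
$$\sigma^{1/2}v^{1/2}(\ln d)^{3/4}+\sigma^{2/3}R^{1/3}(\ln d)^{2/3}+R\ln d\tag{3}$$
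of the free spectrum. Theorem 1 removes $\sigma$ from the error altogether, and the terms which remain cannot be improved (Section 2.4). For example, take independent entries bounded by one, with arbitrary means and variances. The error in (1) is $O(\ln d)$, while (3) can exceed $d^{1/3}$.

The price is that $R$ bounds the trace norm. This costs only a constant factor when the summands have bounded rank before centering. That is the case for independent entries, graph Laplacians, empirical covariances, matrix completion and multitask learning. For Rademacher series we can treat the largest eigenvalue without any condition on the coefficients.

**Theorem 2.** *Let $Y_k=\epsilon_kA_k$, where the $\epsilon_k$ are independent Rademacher variables and the $A_k$ are arbitrary Hermitian matrices. Then for $t\ge0$*
$$\Pr\big\{\lambda_{\max}(X)>\lambda_{\max}(X_{\rm free})+2v+t\big\}\le d\,e^{-t^2/(8v^2)},$$
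*and $\mathbb E\lambda_{\max}(X)\le\lambda_{\max}(X_{\rm free})+v\,(2+\sqrt{8\ln d})$.*

This is a spectral counterpart of the inequality of Maurer, Pontil and Romera-Paredes.

Both proofs replace the free model gradually by the random matrix. Along the way we minimize an exponential potential over matrices which certify the position of the spectrum. The first-order condition at the minimum cancels all terms of size $\sigma$ exactly, and it also bounds the terms which are left.

Several ingredients come from earlier work. The certificates for the largest eigenvalue are those in the variational formula of Lehner (1999). Comparison with the free spectrum goes back to Haagerup and Thorbjørnsen (2005). The role of crossing products was identified by Tropp (2018), and their control by $v$ is due to Bandeira, Boedihardjo and van Handel (2023). Our Lemma 3 is a variant of that idea. Spectral potentials are familiar from Batson, Spielman and Srivastava (2012) and from matrix discrepancy theory, and resampling from Mackey et al. (2014). Wang, Lau and Zhou (2026) give algorithmic versions of the free probability bounds.

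Exact separation of eigenvalues was proved for sample covariance matrices by Bai and Silverstein (1999). For the norm of a centered matrix with independent entries, more specialized estimates are given by Bandeira and van Handel (2016) and by Benaych-Georges, Bordenave and Knowles (2020). We have not been able to consult the recent preprint of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang (2026), and we claim no priority for Gaussian limits of our results. We know of no earlier bound with the error (1) for the whole spectrum of a non-Gaussian sum.

We leave two questions open. One is whether an operator norm bound suffices in Theorem 1. The other is whether every point of the free spectrum is this close to an eigenvalue of $X$. The latter is known with the error (3) (Bandeira, Cipolloni, Schröder and van Handel, 2024).

Section 2 proves the two theorems and Section 3 gives applications. Three auxiliary lemmas are proved in the appendix.

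## 2. Theory

We first collect some facts on covariance maps, then prove the theorems and discuss their sharpness. Scalars are identified with multiples of the identity, and $\le$ denotes the semidefinite order.

### 2.1 Covariance Maps and the Free Model

A *covariance map* is a map $\Psi(M)=\sum_jB_jMB_j$ with finitely many Hermitian $B_j$. It preserves order and satisfies $\operatorname{tr}M\Psi(M')=\operatorname{tr}\Psi(M)M'$. If $Y$ is a bounded Hermitian random matrix, then $M\mapsto\mathbb EYMY$ is a covariance map, as one sees by diagonalizing the second moments of $Y$.

On the $d^2$-dimensional Hilbert space of matrices define the positive operator
$$\mathcal K_\Psi(M)=\sum_jB_j\operatorname{tr}(B_jM).$$
Its matrix entries are a rearrangement of those of $\Psi$, so it depends only on $\Psi$, and linearly. Put
$$v(\Psi)^2=\|\mathcal K_\Psi\|=\sup_{\|M\|_2\le1}\sum_j|\operatorname{tr}B_jM|^2=\sup_{\sum|c_j|^2\le1}\Big\|\sum_jc_jB_j\Big\|_2^2 .$$
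Thus $v=v(\Phi)$. We write $\Xi\preceq\Psi$ if $\Psi-\Xi$ is a covariance map. This implies $v(\Xi)\le v(\Psi)$.

**Lemma 3.** *Let $\Psi(M)=\sum_jB_jMB_j$ and $\Xi(M)=\sum_kH_kMH_k$ be covariance maps. For all matrices $M$, $G$ and $x_j$,*

*(i)* $\ \|\Psi(M)\|\le v(\Psi)^2\|M\|_1$,

*(ii)* $\ \sum_k\big\|\sum_jB_jGH_kx_j\big\|_2^2\le v(\Psi)^2\,v(\Xi)^2\,\|G\|^2\sum_j\|x_j\|_2^2$.

The hypothesis $G\Psi(\rho)G\le\rho$ of the next lemma will come from the first-order condition for our potentials.

**Lemma 4.** *Let $\Psi(M)=\Psi_0(M)+\eta^2M$, where $\eta>0$ and $\Psi_0$ is a covariance map with $v(\Psi_0)\le\eta$. Suppose that $G$ is Hermitian, $\rho$ is positive definite and $G\Psi(\rho)G\le\rho$. Then $\|G\|\le1/\eta$. If $\Xi(M)=\sum_kH_kMH_k$ satisfies $\Xi\preceq b\Psi_0$, then also*
$$\sum_k\|GH_k\sqrt\rho\|_2^2=\operatorname{tr}G\Xi(\rho)G\le b\operatorname{tr}\rho,\qquad\sum_k\|\Psi(GH_kG)\sqrt\rho\|_2^2\le4b\eta^2\operatorname{tr}\rho .$$

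Both sums are quadratic in the $H_k$, so they depend only on $\Xi$. The bounds therefore hold in expectation for random $H_k$, with $\Xi(M)=\sum_k\mathbb EH_kMH_k$.

For $z\notin\operatorname{sp}(X_{\rm free})$ let $G(z)=(\mathrm{id}\otimes\tau)(z-X_{\rm free})^{-1}$. This matrix is invertible, and $Z(z)=G(z)^{-1}$ satisfies the Dyson equation
$$Z(z)+\Phi(G(z))=z-A.\tag{4}$$
For $\operatorname{Im}z>0$ see Lehner (1999) or Haagerup and Thorbjørnsen (2005). In the form $(z-A-\Phi(G))G=1$, the identity extends to real $z$ outside the spectrum by continuity. The following consequence is known (compare Alt, Erdős and Krüger, 2020).

**Lemma 5.** *On each component of $\mathbb R\setminus\operatorname{sp}(X_{\rm free})$ the Hermitian matrix $Z(\lambda)$ increases with $\lambda$ and has exactly $N((\lambda,\infty))$ negative eigenvalues. There are at most $d+1$ components.*

We also use the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}e^Me^{M'}$ for Hermitian matrices, and the bound
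$$\mathbb E\operatorname{tr}\exp\sum_kK_k\le\operatorname{tr}\exp\sum_k\ln\mathbb Ee^{K_k}\tag{5}$$
for independent Hermitian $K_k$ (Tropp, 2012, Lemma 3.4).

### 2.2 The Proof of Theorem 1

After dividing $X$ by $\max\{R,v/\sqrt p\}$ we may assume that
$$\|Y_k\|_1\le1,\qquad v^2\le p,\qquad d\le e^p,\qquad p\ge1 .$$
It is enough to treat one gap at a time.

**Proposition 6.** *Let $t=1000p$ and $\alpha<\beta$. Suppose that $(\alpha-2t,\beta+2t)$ does not meet $\operatorname{sp}(X_{\rm free})$, and put $m=N((\beta,\infty))$. With probability at least $1-e^{-3p}$, for all $\lambda\in[\alpha+6,\beta-6]$ the matrix $\lambda-X$ is invertible and has exactly $m$ negative eigenvalues.*

Theorem 1 follows by a union bound over the at most $d+1\le e^{2p}$ components in Lemma 5, since $2t+6\le2006p$. For the two unbounded components one finite interval suffices, because there $\lambda-X$ is definite and remains so as $\lambda$ moves outwards.

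**Proof of Proposition 6.**

*Step 1: the potential.* Call a pair $(Z_1,Z_2)$ of invertible Hermitian matrices *admissible* if $Z_1\le Z_2$ and both have exactly $m$ negative eigenvalues. Write $G_i=Z_i^{-1}$. By monotonicity of eigenvalues, every $Z$ with $Z_1\le Z\le Z_2$ is invertible and has $m$ negative eigenvalues. Differentiating the inverse along line segments then gives
$$G_2\le Z^{-1}\le G_1.\tag{6}$$
Our aim is to place $\lambda-X$ between the two members of an admissible pair.

Put $S=\sum_kY_k$ and $\Phi_Y(M)=\sum_kY_kMY_k$. For $0\le a\le a_*:=1-e^{-4p}$ define
$$s=1-a,\qquad\Psi_0=s\,(\Phi+a\Phi_Y),\qquad\eta^2=16(1+ps),\qquad\Psi(M)=\Psi_0(M)+\eta^2M .$$
To control the random quantity $v(\Phi_Y)$ we introduce
$$W=\operatorname{tr}\exp\big(a\mathcal K_{\Phi_Y}-15p\big),$$
where the trace is taken in dimension $d^2$. We have $\mathcal K_{\Phi_Y}=\sum_k\mathcal K_k$ with independent $0\le\mathcal K_k\le1$ and $\sum_k\mathbb E\mathcal K_k\le p$. Since $e^{a\mathcal K_k}\le1+2a\mathcal K_k$, inequality (5) gives
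$$\mathbb EW\le d^2e^{-13p}\le e^{-11p}.\tag{7}$$

Let $\theta=1/100$, and let $\gamma>0$ be a constant to be fixed in Step 5. For an admissible pair set
$$M_1=Z_1+\Psi(G_1)-(\alpha-A-aS),\qquad M_2=(\beta-A-aS)-Z_2-\Psi(G_2),$$
$$U(Z_1,Z_2)=\operatorname{tr}e^{\theta M_1}+\operatorname{tr}e^{\theta M_2}+\gamma\operatorname{tr}(Z_2-Z_1)+W .$$
All four terms are nonnegative. The potential is
$$V=\min\{1,\ \inf U\},$$
with the infimum taken over admissible pairs. It is a function of $a$ and $Y_1,\dots,Y_n$.

*Step 2: the minimizer.* Suppose that $V<1$. We show that the set of admissible pairs with $U\le1$ is compact. On this set $M_1,M_2\le0$. Adding these two inequalities and using (6) gives
$$(\beta-\alpha)+\eta^2(G_1-G_2)\le Z_2-Z_1\le1/\gamma.\tag{8}$$
Let $Z=(Z_1+Z_2)/2$. For $|u|\le(\beta-\alpha)/2$ the matrix $Z+u$ lies between $Z_1$ and $Z_2$ and is therefore invertible. Hence $\|Z^{-1}\|\le2/(\beta-\alpha)$. By (6) and (8), $G_1$ and $G_2$ are bounded.

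Now $M_1\le0$ bounds $Z_1$ from above and $M_2\le0$ bounds $Z_2$ from below, so both are bounded by (8). As the inverses are bounded too, limits of such pairs are admissible. This proves compactness.

Thus a minimizer exists, and we choose one measurably. By (8) it is an interior point of the admissible set. Put $\rho_i=e^{\theta M_i}$. The derivative of $Z+\Psi(Z^{-1})$ in direction $K$ is $K-\Psi(GKG)$, so the first-order conditions read
$$G_i\Psi(\rho_i)G_i=\rho_i-\gamma/\theta\le\rho_i,\qquad i=1,2.\tag{9}$$
Since $W<1$ we have $a\,v(\Phi_Y)^2\le15p$, and hence
$$v(\Psi_0)^2\le16ps\le\eta^2.\tag{10}$$
Lemma 4 therefore applies to both pairs $(G_i,\rho_i)$. Together with Lemma 3(i) it gives
$$\|G_i\|\le1/\eta\le1/4,\qquad\|\Psi(M)\|\le2\eta^2\|M\|_1\quad\text{for all }M.\tag{11}$$

*Step 3: resampling.* Let $Y_k'$ be an independent copy of $Y_k$, and let $\mathbb E'$ denote expectation over the copies. Let $V^{(k)}$ be the potential after $Y_k$ is replaced by $Y_k'$. Put $\varsigma_1=1$ and $\varsigma_2=-1$, and write a dot for $\partial/\partial a$, so that $\dot\Psi_0=-\Phi+(1-2a)\Phi_Y$. On the event $V<1$ define
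$$J=\theta\sum_{i=1}^2\varsigma_i\operatorname{tr}\rho_i\big(S+\dot\Psi_0(G_i)\big).$$
We claim that on this event
$$\sum_k\mathbb E'\big(V^{(k)}-V\big)\le-aJ+\frac as\,\big(8\theta+20\theta^2\eta^2\big)V+2apW.\tag{12}$$

Fix $k$ and write $H=H_k=a(Y_k'-Y_k)$, so that $\|H\|_1\le2a$. We bound $V^{(k)}$ by inserting the pair $(Z_1-H,Z_2-H)$. It is admissible because $\|G_iH\|\le1/2$.

Drop the index $i$ for the moment and put $G'=(Z-H)^{-1}=(1-GH)^{-1}G$. Then $\|G'\|\le2/\eta$ and
$$G'-G=G'HG=G(H+HG'H)G,\qquad\|G'x\|_2\le2\|Gx\|_2\quad\text{for all }x.\tag{13}$$
The change in $Z$ cancels the change in $aS$. Thus $Z_2-Z_1$ is unchanged, and $M$ becomes $M+\varsigma\Delta$, where
$$\Delta=\underbrace{\Psi(GHG)}_{\Delta_1}+\underbrace{\Psi(GHG'HG)}_{\Delta_2}+\underbrace{as\,(Y_k'G'Y_k'-Y_kG'Y_k)}_{\Delta_3}.$$
By (11) and (13), $\|\Delta_1+\Delta_2\|\le2\eta^2\|G'HG\|_1\le8$ and $\|\Delta_3\|\le1$. Hence $\theta\|\Delta\|\le1$. The Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give
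$$\operatorname{tr}e^{\theta(M+\varsigma\Delta)}-\operatorname{tr}\rho\le\varsigma\theta\operatorname{tr}\rho\Delta+\theta^2\|\Delta\sqrt\rho\|_2^2.\tag{14}$$

We now sum (14) over $k$. The covariance map of the $H_k$ under $\mathbb E'$ is $\Xi=a^2(\Phi+\Phi_Y)$, and $\Xi\preceq b\Psi_0$ with $b=a/s$. By Lemma 4,
$$\sum_k\mathbb E'\|GH_k\sqrt\rho\|_2^2=a^2\sum_k\mathbb E'\Big(\|GY_k'\sqrt\rho\|_2^2+\|GY_k\sqrt\rho\|_2^2\Big)\le b\operatorname{tr}\rho.\tag{15}$$

Consider first the quadratic term in (14). Lemma 4 gives $\sum_k\mathbb E'\|\Delta_1\sqrt\rho\|_2^2\le4b\eta^2\operatorname{tr}\rho$. Writing $\Psi(M)=\sum_jB_jMB_j$, we have
$$\Delta_2\sqrt\rho=\sum_j(B_jGH)(G'HGB_j\sqrt\rho).$$
The block row $(B_jGH)_j$ has squared norm $\|\Psi(GH^2G)\|\le8$, by (11). So (9) and (13) yield
$$\|\Delta_2\sqrt\rho\|_2^2\le8\operatorname{tr}\big(G'H\,G\Psi(\rho)G\,HG'\big)\le8\|G'H\sqrt\rho\|_2^2\le32\|GH\sqrt\rho\|_2^2 .$$
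Also $\|\Delta_3\sqrt\rho\|_2^2\le8a^2\big(\|GY_k'\sqrt\rho\|_2^2+\|GY_k\sqrt\rho\|_2^2\big)$. With (15) and $\eta^2\ge16$ we obtain
$$\sum_k\mathbb E'\|\Delta\sqrt\rho\|_2^2\le3(4\eta^2+40)\,b\operatorname{tr}\rho\le20\eta^2b\operatorname{tr}\rho.\tag{16}$$

For the linear term, (9) and (13) give the identity
$$\operatorname{tr}\rho\Delta=\operatorname{tr}\big[(\rho-\gamma/\theta)(H+HG'H)\big]+as\operatorname{tr}\rho\,(Y_k'G'Y_k'-Y_kG'Y_k).$$
After multiplication by $\varsigma_i\theta$ and summation over $i$, the terms containing $\gamma$ contribute $-\gamma\operatorname{tr}H(G_1'-G_2')H$. This is nonpositive by (6), and we discard it.

In the other terms we replace $G'$ by $G$. For Hermitian $K$,
$$|\operatorname{tr}\rho K(G'-G)K|\le\|G'K\sqrt\rho\|_2\,\|H\|\,\|GK\sqrt\rho\|_2\le4a\|GK\sqrt\rho\|_2^2 .$$
Take $K=H,Y_k',Y_k$ and use (15). The total error of the replacement, after applying $\sum_k\mathbb E'$, is at most $8b\operatorname{tr}\rho$. What remains is
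$$\operatorname{tr}\rho\Big(-aS+a^2(\Phi+\Phi_Y)(G)+as(\Phi-\Phi_Y)(G)\Big)=-a\operatorname{tr}\rho\big(S+\dot\Psi_0(G)\big).\tag{17}$$

Finally, resampling increases $\mathcal K_{\Phi_Y}$ by at most $\mathcal K_k'$, the operator associated with $Y_k'$. By monotonicity of the trace exponential and Golden–Thompson,
$$\sum_k\mathbb E'(W^{(k)}-W)\le2a\operatorname{tr}\Big(e^{a\mathcal K_{\Phi_Y}-15p}\sum_k\mathbb E\mathcal K_k\Big)\le2apW .$$
Combining this with (14), (16), (17) and $\operatorname{tr}\rho_1+\operatorname{tr}\rho_2\le V$ proves (12).

*Step 4: a differential inequality.* The variables $V^{(k)}$ and $V$ have the same law, and $V^{(k)}-V\le0$ on the event $V=1$. So the left side of (12) has nonnegative expectation over the event $V<1$. With $\varphi(a)=\mathbb EV$ this gives, for $a>0$,
$$\mathbb E\big[1_{\{V<1\}}J\big]\le\frac{8\theta+20\theta^2\eta^2}{s}\,\varphi+2p\,\mathbb EW.\tag{18}$$

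A minimizer for one value of $a$ is admissible for every other value. By (11) and the boundedness of the $Y_k$, inserting it shows that $V$ is Lipschitz in $a$, uniformly in the $Y_k$. It also shows that on the event $V<1$ the upper right derivative of $V$ is at most
$$\dot U=J+2\theta\eta\dot\eta\sum_i\varsigma_i\operatorname{tr}\rho_iG_i+\dot W\le J+2\theta|\dot\eta|V+\dot W .$$
On the event $V=1$ that derivative is at most $0$. Since $\dot W\ge0$, Fatou's lemma and (18) give, for almost every $a$,
$$\dot\varphi\le\Big(\frac{8\theta+20\theta^2\eta^2}{s}+2\theta|\dot\eta|\Big)\varphi+2p\,\mathbb EW+\frac{d}{da}\mathbb EW .$$
The integral of the bracket over $[0,a_*]$ is at most
$$4p\,(8\theta+320\theta^2)+320\theta^2p+8\theta\sqrt p\le p .$$
By Gronwall's inequality and (7),
$$\varphi(a_*)\le e^p\big(\varphi(0)+(2p+1)e^{-11p}\big).\tag{19}$$

*Step 5: the endpoints.* At $a=0$ we have $\Psi_0=\Phi$. The pair $Z_1=Z(\alpha-t)$, $Z_2=Z(\beta+t)$ is admissible by Lemma 5, and $\|G_i\|\le1/t$. By (4),
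$$M_i=-t+\varsigma_i\eta^2G_i\le-t+1 .$$
Fix $\gamma$ so small that $\gamma\operatorname{tr}(Z_2-Z_1)\le e^{-9p}$ for this deterministic pair. Then
$$\varphi(0)\le2d\,e^{\theta(1-t)}+e^{-9p}+e^{-13p}\le5e^{-9p}.$$
By (19), at $a=a_*$ we have $\Pr\{V=1\}\le\varphi(a_*)\le6e^{-8p}$. Moreover $\mathbb E\|S\|_2^2=\operatorname{tr}\mathcal K_\Phi\le d^2p$, so $\Pr\{e^{-4p}\|S\|>1\}\le pe^{-6p}$. These two probabilities sum to less than $e^{-3p}$.

Outside both events take the minimizer at $a_*$. By Lemma 3(i), (10) and (11),
$$\|\Psi(G_i)\|\le16pe^{-4p}\cdot d/4+\eta\le5 .$$
The inequalities $M_1,M_2\le0$ now give $Z_1\le\alpha+6-X$ and $\beta-6-X\le Z_2$. Thus $Z_1\le\lambda-X\le Z_2$ for all $\lambda\in[\alpha+6,\beta-6]$, and the conclusion follows from Step 1. ∎

### 2.3 The Proof of Theorem 2

For the largest eigenvalue the certificate is positive definite. This lets us compare two minimizers directly, with no bound on the size of a step.

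Assume $v>0$, fix $\theta>0$ and put $S=\sum_k\epsilon_kA_k$. For $0\le a<1$ we now define
$$s=1-a^2,\qquad\Psi(M)=s\,\Phi(M)+sv^2M,$$
$$U=\min_{Z>0}\operatorname{tr}e^{\theta M},\qquad M=A+aS+Z+\Psi(Z^{-1}).$$
The minimum is attained because $Z+\Psi(Z^{-1})\ge Z+sv^2Z^{-1}$. Choose a minimizer for each sign vector, and put $G=Z^{-1}$ and $\rho=e^{\theta M}$. The first-order condition is $G\Psi(\rho)G=\rho$.

Flip the sign $\epsilon_k$ and mark the new quantities with a prime. Put
$$H=-2a\epsilon_kA_k,\qquad F=Z'-Z,\qquad\delta=\sqrt{\rho'}-\sqrt\rho .$$
We compute $P=\operatorname{tr}(\rho'-\rho)H$ in two ways.

First, $M'-M=H+F+\Psi(G'-G)$. Since $\Psi(\rho)=Z\rho Z$ and $Z(G'-G)Z=-F+FG'F$, we have
$$\operatorname{tr}\rho\,\big(F+\Psi(G'-G)\big)=\operatorname{tr}\rho FG'F .$$
The same identity holds with the two minimizers exchanged. Therefore $P=D+Q$, where
$$D=\operatorname{tr}(\rho'-\rho)(M'-M),\qquad Q=\operatorname{tr}\rho FG'F+\operatorname{tr}\rho'FGF .$$
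Expanding in the eigenbases of $\rho$ and $\rho'$ and using $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$ gives $D\ge4\|\delta\|_2^2/\theta$.

Second, write $\Psi(M)=\sum_jB_jMB_j$, and put $x_j=GB_j\sqrt\rho$ and $x_j'=G'B_j\sqrt{\rho'}$. Then $\sum_jx_jx_j^*=\rho$, similarly for $x'$, and
$$x_j'-x_j=-GFx_j'+GB_j\delta=-G'Fx_j+G'B_j\delta .$$
With $\langle x,y\rangle=\operatorname{Re}\sum_j\operatorname{tr}x_j^*y_j$ we get
$$P=\langle x'-x,Hx\rangle+\langle x'-x,Hx'\rangle\le-\langle Fx',GHx\rangle-\langle Fx,G'Hx'\rangle+\|\delta\|_2\,(\nu+\nu'),$$
where $\nu=\|\Psi(GHG)\sqrt\rho\|_2$ and $\nu'=\|\Psi(G'HG')\sqrt{\rho'}\|_2$. As $G$ and $G'$ are positive, the Cauchy–Schwarz inequality yields
$$2P\le Q+\operatorname{tr}\rho HGH+\operatorname{tr}\rho'HG'H+2\|\delta\|_2\,(\nu+\nu').$$
Subtract $P=D+Q$, use the lower bound on $D$ and maximize over $\|\delta\|_2$. The result is
$$P\le\operatorname{tr}\rho HGH+\operatorname{tr}\rho'HG'H+\frac\theta2\,(\nu^2+\nu'^2).$$

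By symmetry $\mathbb EP=4a\,\mathbb E\,\epsilon_k\operatorname{tr}\rho A_k$, and corresponding primed and unprimed terms on the right have equal expectations. Sum over $k$ and apply Lemma 4 with $\Xi=\Phi$, $\eta^2=sv^2$ and $b=1/s$. This gives
$$\mathbb E\operatorname{tr}\rho S\le2a\,\mathbb E\operatorname{tr}\rho\,\Phi(G)+4a\theta v^2\,\mathbb EU .$$
As in Step 4, $U$ is locally Lipschitz in $a$, and its upper right derivative is at most $\theta\operatorname{tr}\rho\,(S-2a\Phi(G))$. Hence $\frac{d}{da}\mathbb EU\le4a\theta^2v^2\,\mathbb EU$ almost everywhere.

At $a=0$ take $\lambda>\lambda_{\max}(X_{\rm free})$ and insert $Z=Z(\lambda)+v$. By (4) we get $M\le\lambda+2v$. For every $a$ we also have $U\ge\operatorname{tr}e^{\theta(A+aS)}$. Letting $a\uparrow1$ and $\lambda\downarrow\lambda_{\max}(X_{\rm free})$ we conclude that
$$\mathbb E\operatorname{tr}e^{\theta X}\le d\exp\Big(\theta\big(\lambda_{\max}(X_{\rm free})+2v\big)+2\theta^2v^2\Big).$$
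The two assertions follow from Markov's and Jensen's inequalities by optimizing $\theta$. ∎

### 2.4 Sharpness

Let $X$ be diagonal with independent centered entries of variance $v^2$, each a sum of independent terms bounded by $R$. Its weak parameter is $v$ and its free spectrum is $[-2v,2v]$.

In the Gaussian limit $R\to0$, the largest eigenvalue is $(1+o(1))\,v\sqrt{2\ln d}$ as $d\to\infty$. So the term $v\sqrt{\ln d}$ is needed in both theorems.

In the Poisson limit take $R=1$ and $v^2=\delta\ln d$. The largest eigenvalue is $(h-\delta+o(1))\ln d$, where $h>\delta$ solves $h\ln(h/\delta)-h+\delta=1$. On the other hand $v\sqrt{\ln d}=\sqrt\delta\ln d$. As $\delta\to0$ we have $h\sim1/\ln(1/\delta)$, which is much larger than $\sqrt\delta$. So the term $R\ln d$ cannot be replaced by $o(R\ln d)$, whatever constant multiplies the first term.

## 3. Application Examples

A rectangular matrix $D$ is handled through its dilation $\left(\begin{smallmatrix}0&D\\D^*&0\end{smallmatrix}\right)$, whose positive eigenvalues are the nonzero singular values of $D$.

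To estimate a free model $D_{\rm free}=\sum_jB_j\otimes\mathsf s_j$ we use the standard realization $\mathsf s_j=\ell_j+\ell_j^*$, where the $\ell_j$ are isometries with orthogonal ranges. For every unit vector $f$ the triangle inequality gives
$$\lambda_{\min}\Big(\sum_jB_j^*B_j\Big)^{1/2}-\Big\|\sum_jB_jB_j^*\Big\|^{1/2}\le\|D_{\rm free}f\|\le\Big\|\sum_jB_j^*B_j\Big\|^{1/2}+\Big\|\sum_jB_jB_j^*\Big\|^{1/2}.\tag{20}$$

### 3.1 Trace Norm Regularization and Subspace Learning

Let $x_{ti}$ be the $i$-th of $n$ inputs for the $t$-th of $T$ tasks, all in a Hilbert space. Let $\hat C_t=\frac1n\sum_ix_{ti}x_{ti}^*$ and $\hat C=\frac1T\sum_t\hat C_t$. Consider the weight matrices $(w_1,\dots,w_T)$ of trace norm at most $B\sqrt T$. By duality their Rademacher complexity is
$$\mathcal R=\frac2{nT}\,\mathbb E\sup_w\sum_{t,i}\epsilon_{ti}\langle w_t,x_{ti}\rangle=\frac{2B}{n\sqrt T}\,\mathbb E\Big\|\sum_{t,i}\epsilon_{ti}\,x_{ti}e_t^*\Big\| .$$
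The dilation acts on a space of dimension at most $nT+T$, and $v^2=2n\max_t\lambda_{\max}(\hat C_t)$. Theorem 2 and (20) give
$$\mathcal R\le2B\left(\sqrt{\frac{\lambda_{\max}(\hat C)}n}+\sqrt{\frac{\max_t\operatorname{tr}\hat C_t}{nT}}+\Big(3+4\sqrt{\ln(nT+T)}\Big)\sqrt{\frac{\max_t\lambda_{\max}(\hat C_t)}{nT}}\right).$$
Each of the first two terms is also a lower bound up to a universal factor, by the Khintchine–Kahane inequality. In Maurer and Pontil (2013) the logarithm multiplies a bound on the squared norms of the inputs. Here it multiplies only a largest eigenvalue.

Weight vectors of norm at most one in a common $K$-dimensional subspace satisfy the constraint with $B=\sqrt K$. For bounded inputs, the bound reduces to $2\sqrt{K\lambda_{\max}(\hat C)/n}$ as $T\to\infty$, and the ambient dimension never appears. This combines the limit value of the trace norm analysis with an approach to the limit in which the trace carries no logarithm. Maurer, Pontil and Romera-Paredes (2014, Section 3.5) found these two features in separate bounds.

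### 3.2 Empirical Covariances

Let $x_1,\dots,x_n$ be independent random vectors in the unit ball of $\mathbb R^d$, not necessarily identically distributed. Put $\hat C=\frac1n\sum_kx_kx_k^*$, $C=\mathbb E\hat C$ and
$$\kappa^2=\sup_{\|M\|_2\le1}\frac1n\sum_k\operatorname{Var}\langle x_k,Mx_k\rangle .$$
The centered summands have trace norm at most $2/n$. Also $v^2=\kappa^2/n$ and $\sigma^2\le\lambda_{\max}(C)/n$. By (2), for $p\ge\max\{1,\ln d\}$ and with probability at least $1-e^{-p}$,
$$\|\hat C-C\|\le2\sqrt{\frac{\lambda_{\max}(C)}n}+c\left(\kappa\sqrt{\frac pn}+\frac{2p}n\right).$$
Since $\langle x,Mx\rangle^2\le\|Mx\|^2$, we always have $\kappa^2\le\lambda_{\max}(C)$. In high dimensions $\kappa$ can be much smaller. For the uniform distribution on the sphere, $\lambda_{\max}(C)=1/d$ and $\kappa^2\le2/d^2$.

Theorem 1 with $A=C$ says more. Every gap in the free spectrum of $\hat C$ persists in the sample, shortened at each end by at most $c(\kappa\sqrt{p/n}+2p/n)$. The number of principal components above the gap is exactly the predicted one.

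### 3.3 Sparse Design Matrices

This example uses an interior gap. Let $D$ be a real $n\times q$ matrix with independent centered entries bounded by one and arbitrary variances. Put
$$\sigma_1^2=\min_j\sum_i\mathbb ED_{ij}^2,\qquad\sigma_2^2=\max_i\sum_j\mathbb ED_{ij}^2,$$
and suppose that $\sigma_1>\sigma_2$. By (20), the free model of the dilation has no spectrum in $(0,\sigma_1-\sigma_2)$ and has mass $q$ above this interval.

Here $R=2$ and $v^2\le2$, so the error in (1) is at most $4cp$. For $p\ge\max\{1,\ln(n+q)\}$, with probability at least $1-e^{-p}$,
$$\min_{\|u\|=1}\|Du\|\ge\sigma_1-\sigma_2-8cp .$$
Indeed, if the right side is positive, then Theorem 1 places all $q$ singular values above it. The error is logarithmic for every sparsity pattern and every variance profile.

## References

J. Alt, L. Erdős and T. Krüger. The Dyson equation with linear self-energy: spectral bands, edges and cusps. *Doc. Math.* 25, 2020.

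Z. D. Bai and J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27, 1999.

A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453, 2024.

A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. Preprint, 2026.

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

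T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.

U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.

F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42, 2014.

A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013.

A. Maurer, M. Pontil and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. *COLT*, 2014. arXiv:1402.1864.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

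J. A. Tropp. Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.* 44, 2018.

R. Wang, L. C. Lau and H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111, 2026.

## 4. Appendix

### 4.1 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** For (i), the singular value decomposition reduces the claim to $M=xy^*$ with unit vectors $x,y$. For unit vectors $u,u'$ the Cauchy–Schwarz inequality gives
$$|u^*\Psi(xy^*)u'|\le\Big(\sum_j|u^*B_jx|^2\Big)^{1/2}\Big(\sum_j|y^*B_ju'|^2\Big)^{1/2}\le v(\Psi)^2 .$$

For (ii) we may treat the columns of the $x_j$ separately, so let the $x_j$ be vectors. Put $L_r=\sum_jx_je_r^*B_j$. The $r$-th coordinate of $\sum_jB_jGH_kx_j$ is $\operatorname{tr}(H_kL_rG)$. Hence the left side of (ii) is at most $v(\Xi)^2\|G\|^2\sum_r\|L_r\|_2^2$. Finally,
$$\sum_r\|L_r\|_2^2=\sum_{l,r,r'}\Big|\sum_j(x_j)_l(B_j)_{rr'}\Big|^2=\sum_l\Big\|\sum_j(x_j)_lB_j\Big\|_2^2\le v(\Psi)^2\sum_j\|x_j\|^2 .\qquad∎$$

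**Proof of Lemma 4.** The hypothesis implies both $\eta^2G\rho G\le\rho$ and $G\Psi_0(\rho)G\le\rho$. Testing the first inequality on the eigenvectors of $G$ gives $\|G\|\le1/\eta$. The second, together with $\Xi(\rho)\le b\Psi_0(\rho)$, gives $\operatorname{tr}G\Xi(\rho)G\le b\operatorname{tr}\rho$.

Write $\Psi_0(M)=\sum_jB_jMB_j$ and $x_j=GB_j\sqrt\rho$, so that $\sum_j\|x_j\|_2^2\le\operatorname{tr}\rho$. Then
$$\Psi(GH_kG)\sqrt\rho=\sum_jB_jGH_kx_j+\eta^2GH_kG\sqrt\rho .$$
By Lemma 3(ii) and $v(\Xi)^2\le b\eta^2$, the squared norms of the first terms sum to at most $b\eta^2\operatorname{tr}\rho$. Those of the second terms sum to
$$\eta^2\operatorname{tr}G\,\Xi(\eta^2G\rho G)\,G\le\eta^2\operatorname{tr}G\Xi(\rho)G\le b\eta^2\operatorname{tr}\rho .$$
The triangle inequality completes the proof. ∎

### 4.2 Proof of Lemma 5

In this subsection a prime denotes differentiation. For real $\lambda$ outside the spectrum $G'(\lambda)\le0$, so (4) gives $Z'(\lambda)=1-\Phi(G'(\lambda))\ge1$.

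For $\operatorname{Im}z>0$ we have $\operatorname{Im}G(z)\le0$, and hence $\operatorname{Im}Z(z)>0$. The eigenvalues of $Z(z)$ therefore lie in the upper half-plane. Using the principal logarithm, define
$$f(z)=\operatorname{tr}\ln Z(z)+\tfrac12\operatorname{tr}G(z)\Phi(G(z)).$$
By (4), $f'=\operatorname{tr}GZ'+\operatorname{tr}G\Phi(G')=\operatorname{tr}G$. Moreover $f(iy)-d\ln(iy)\to0$ as $y\to\infty$. It follows that
$$f(z)=\int\ln(z-x)\,N(dx).$$
Let $z$ tend to a real $\lambda$ outside the spectrum and take imaginary parts. The left side tends to $\pi$ times the number of negative eigenvalues of $Z(\lambda)$, and the right side tends to $\pi N((\lambda,\infty))$.

Thus $N((\lambda,\infty))\in\{0,\dots,d\}$. Different components give different values, because the support of $N$ is the whole free spectrum. Hence there are at most $d+1$ components. ∎
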